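# Tight streaming bounds for balancing gain and cost on the integer lattice when part of the optimum is predicted

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-pass maximization of $g(x)-c(x)$ under a cardinality constraint $k$ on the integer lattice, where $g$ is monotone and $\alpha$-weakly DR-submodular and $c$ is nonnegative and linear. Tan's bicriteria ratios for this problem improve as the fraction $\mu$ of the optimum missed by the output decreases. We determine what such an overlap is worth when it comes from a prediction that accompanies the stream.

In the element-store model, for large $k$ and sublinear memory, the best gain coefficient is $\alpha/(\alpha+\mu)$ if each optimal unit is missed independently with probability $\mu$. It is only $\alpha/(\alpha+\sqrt\mu)$ if an adversary chooses the missed units. Both values follow from one formula, valid for every finite profile of independent miss probabilities. Beating the formula requires storing a constant fraction of the stream. An algorithm that does not know the profile comes within $\varepsilon$ of it. This algorithm stores $O_{\alpha,\varepsilon}(k\log k)$ elements besides the predicted ones and ends with an exhaustive search.

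**Keywords:** Integer lattice; Streaming algorithm; Bicriteria ratio; Lower bound; Prediction

## 1. Introduction

A team should be valuable and inexpensive. Nikolakaki et al. [13] modelled this as maximizing a monotone submodular gain $g$ minus a linear cost $c$. Under a cardinality constraint, they and Kazemi et al. [9] gave one-pass algorithms of value $(0.381\ldots-\varepsilon)g(x^*)-c(x^*)$, where $x^*$ is optimal. Without costs, the threshold method of Badanidiyuru et al. [2] gives $1/2-\varepsilon$, and Feldman et al. [5] proved that $1/2$ is optimal. Hajiaghayi et al. [6] recently reached $1/2-\varepsilon$ under a knapsack constraint.

If a skill can be hired several times, the problem moves to the integer lattice. Soma and Yoshida [14] combined thresholds with binary search in this setting, and Kuhnle et al. [10] extended the method to weakly DR-submodular functions. Harshaw et al. [7] treated weakly submodular gain minus cost offline. Tan [15] considered the streaming problem

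$$\max\ g(x)-c(x)\qquad\text{s.t.}\qquad x\le b,\quad x(E)\le k,\quad x\in\mathbb N^E. \tag{1}$$

Tan's ratios involve two quantities of the output: the number $\mu k$ of optimal units that it misses, and its size $\nu k$. At $\nu=1$, the stated pairs of gain and cost coefficients are

$$\Big(\frac1{1+\mu},\,1\Big)\ \text{ for submodular } g,\qquad \Big(\frac{\alpha}{\alpha+\mu},\,\frac{1+\alpha}{\alpha+\mu}\Big)\ \text{ for $\alpha$-weakly submodular } g .$$

These expressions suggest that overlap with the optimum defeats the barrier $1/2$. However, $\mu$ is determined only by the finished run, so it is not a parameter of the input. We make it one. The stream comes with a prediction, such as a shortlist or a previous team, that misses a $\mu$ fraction of $x^*$ and may also contain wrong elements. We ask how good a ratio is then possible.

Predictions have been used in streaming for Max-Cut and other constraint satisfaction problems [3, 4]. Agarwal and Balkanski [1] used them to speed up dynamic submodular maximization at ratio $1/2-\varepsilon$. We know of no earlier tight trade-off between prediction error and the one-pass ratio for submodular maximization.

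Suppose that optimal units are missed independently, and that their miss probabilities have distribution $\pi$, with mean $\mu$ and largest value $\bar m>0$. Define the *effective error* $\hat\mu>0$ by

$$\hat\mu=\mathbb E_{m\sim\pi}\max\Big\{m,\ \frac{\hat\mu}{1+\hat\mu}\Big\}. \tag{2}$$

Fix a positive cost coefficient $\sigma\ge1-\bar m$; this includes every $\sigma\ge 1$. We prove that, in the model of Section 2 and for large $k$, the best gain coefficient with sublinear memory is

$$\rho^*(\sigma)=\frac{\alpha}{\alpha+\max\{\hat\mu,\ \bar m/\sigma\}} . \tag{3}$$

The two extreme cases are as follows.

| Missed units | $\hat\mu$ | Best gain coefficient | Least cost coefficient for it |
|---|---|---|---|
| each with probability $\mu$ | $\mu$ | $\alpha/(\alpha+\mu)$ | $1$ |
| an arbitrary set of $\mu k$ | $\sqrt\mu$ | $\alpha/(\alpha+\sqrt\mu)$ | $1/\sqrt\mu$ |

Thus Tan's gain coefficient is exactly right for uniform independent errors, and there the cost coefficient can be lowered to $1$. For adversarial errors it is out of reach whenever $0<\mu<1$. For example, a prediction that contains $99\%$ of the optimum yields only $10/11$ when $\alpha=1$. With cost coefficient $1$, such a prediction gives no better guarantee than having none. The case $\mu=1$ is the problem without predictions, where (3) gives $1/2$ at $\alpha=\sigma=1$, compared with $0.381\ldots$ in [9, 13].

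Section 2 fixes the model. Section 3 proves the lower bound, gives the matching algorithm, and gives a simpler algorithm for adversarial errors without costs. Section 4 concludes.

## 2. Preliminaries

Let $E$ be the set of the $n$ stream elements and $\chi_e$ the unit vector of $e$. Write $x(E)=\sum_e x(e)$, $g(y\mid x)=g(x+y)-g(x)$ and $t^+=\max\{t,0\}$. Gain functions are monotone and satisfy $g(0)=0$. Costs are linear and nonnegative.

**Definition 1** ([10]). For $0<\alpha\le1$, the function $g$ is *$\alpha$-weakly DR-submodular* if $\alpha\, g(\chi_e\mid v)\le g(\chi_e\mid u)$ for all $u\le v$ and all $e$.

We extend $g$ beyond the box by $g(x)=g(x\wedge b)$. This preserves Definition 1. Replacing $x$ by $x\wedge b$ keeps the gain and increases neither cost nor size, so the analysis may ignore the box. Truncation to $\min\{g,U\}$ also preserves Definition 1, since its marginals are $\min\{g(\chi_e\mid u),(U-g(u))^+\}$.

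We list the *units* of an optimal solution as $x^*=\sum_{i}\chi_{o_i}$, with at most $k$ terms. For an index set $I$, put $x^*_I=\sum_{i\in I}\chi_{o_i}$.

**Definition 2.** A *profile* is a finitely supported distribution $\pi$ on $[0,1]$ that has rational masses and is not concentrated at $0$. A random vector $z$ is a *prediction with profile $\pi$* if the units of $x^*$ have numbers $m_i$ such that:

- each value $m$ is used at most $k\pi(m)$ times;
- $z\ge x^*_I$, where $I$ contains each $i$ independently with probability $1-m_i$.

The units in $I$ are *reported*, and the elements with $z(e)>0$ are *marked*. The instance and its order are fixed before $I$ is drawn.

We use the element-store model of Huang et al. [8]. An element arrives together with its cost, $b(e)$ and $z(e)$. The algorithm may evaluate $g$ on any vector supported on the elements it holds and the arriving one. Its output must be supported on held elements, and discarded elements do not return. *Memory* is the largest number of unmarked elements held. Side information and computation are unrestricted. The *bicriteria ratio* is $(\rho,\sigma)$ if, on every input, the output $x$ satisfies

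$$\mathbb E[g(x)-c(x)]\ge\rho\, g(x^*)-\sigma\, c(x^*).$$

For $r>0$ put

$$\beta_r(m)=\max\Big\{rm,\frac r{1+r}\Big\},\qquad B(r)=\sum_m\pi(m)\beta_r(m).$$

The function $B$ increases continuously and strictly from $0$ to $\infty$. Equation (2) says that $B(1/\hat\mu)=1$, so $\hat\mu$ is well defined. Since $m\le\max\{m,t\}\le m+(1-m)t$ on $[0,1]^2$, we have $\mu\le\hat\mu\le\sqrt\mu$. The lower value is attained when $\pi$ is concentrated at $\mu$. The upper value is attained when $\pi$ is supported on $\{0,1\}$, which is the adversarial case.

In the next two lemmas, $G$ is any $\alpha$-weakly DR-submodular gain function.

**Lemma 1.** *Fix $X\in\mathbb N^E$ and put $d_i=\min\{G(\chi_{o_i}\mid u):u\le X+\sum_{j<i}\chi_{o_j}\}$. For every $I$,*

$$G(X+x^*_I)\ge G(X)+\sum_{i\in I}d_i,\qquad G(x^*)\le G(X+x^*_I)+\frac1\alpha\sum_{i\notin I}d_i .$$

*Proof.* Add the units of $I$ to $X$ in increasing order. Unit $i$ is added to a vector that is at most $X+\sum_{j<i}\chi_{o_j}$, so it gains at least $d_i$. Then add the other units in increasing order. Now unit $i$ is added to a vector that is at least $X+\sum_{j<i}\chi_{o_j}$, so it gains at most $d_i/\alpha$. Finally, $G(X+x^*)\ge G(x^*)$. ∎

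**Lemma 2.** *Every $Z$ has a subvector $Z'$ with $Z'(E)\le k$ and $G(Z')\ge G(Z)-\frac{(Z(E)-k)^+}{\alpha k}G(Z)$.*

*Proof.* Suppose that $p=Z(E)>k$. Order the units of $Z$, and delete the $p-k$ units with the smallest marginals in this order. These marginals sum to at most $(p-k)G(Z)/k$. Restoring the deleted units in order gains at most $1/\alpha$ times that sum. ∎

## 3. Bicriteria Streaming Bounds

### 3.1. Lower bound for $\alpha G-C$

Here $b(e)=1$ for all $e$, so vectors are sets. We use the idea of Feldman et al. [5]: good elements are hidden among decoys in successive phases, and only later phases tell them apart. Our phases have geometrically decreasing sizes, and they keep the remaining good elements hidden even when a $q$ fraction of them is known.

Fix $\alpha_0\in(0,1]$, $q\in(0,1)$ and $s>0$, and define

$$\omega(u)=u+\Big(\frac1{\alpha_0}-1\Big)(u-q)^+,\qquad \Omega=\omega(1),\qquad T=\Omega+s>1,$$

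$$\beta=q+s,\qquad a=\frac\beta T=\frac{\alpha_0\beta}{\alpha_0\beta+1-q},\qquad \gamma=\frac{1-a}T .$$

For a rational $\zeta\in(0,1)$, put $\lambda=\ln(1/\zeta)/T$ and $p_j=(1-\zeta)\zeta^{j-1}$. The standard bounds on the logarithm give

$$\zeta\lambda T\le1-\zeta\le\lambda T. \tag{4}$$

A *hard block* of size $K$ has $L+1$ phases. Phase $j\le L$ has $N$ elements, of which $\ell_j=p_jK$ are *good* and the rest are *decoys*. The last phase consists of $\ell_{L+1}=\zeta^LK$ good elements. We choose $K$ so that these numbers are integers. They sum to $K$.

Consider a set with $u_j\ell_j$ good elements and $v_j\ell_j$ decoys from phase $j$, and with $wK$ elements of the block in total. Its value is $f=1-R_1$, where

$$R_{L+1}=1-u_{L+1},\qquad R_j=e^{-\lambda v_j}\big(e^{-\lambda\omega(u_j)}-e^{-\lambda\Omega}+e^{-\lambda\Omega}R_{j+1}\big). \tag{5}$$

**Lemma 3.** *For every $\delta>0$, one can choose $\zeta$ and $L$, independently of $K$ and $N$, so that the following hold.*

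1. *$f$ is normalized, monotone and $\alpha_0$-weakly DR-submodular. Its maximum is $1$, attained by the set of all good elements.*
2. *On sets with $u_j\le q$ and no element from a phase after $j\le L$, the value depends on phase $j$ only through $u_j+v_j$.*
3. *If $u_j\le q$ for all $j\le L$, then $f\le a+\gamma(w-\beta)+\delta$.*
4. *Every set satisfies $f-\gamma w\le1-\gamma$.*

*Proof.* Choose $\zeta\ge\max\{1-a,1-\delta/2\}$ so close to $1$ that $\lambda\le1-\zeta$. This is possible because $\lambda/(1-\zeta)\to1/T<1$. With $V_j=v_1+\dots+v_j$, expanding (5) gives

$$R_1=\sum_{j\le L}e^{-\lambda(V_j+j\Omega)}\big(e^{\lambda(\Omega-\omega(u_j))}-1\big)+e^{-\lambda(V_L+L\Omega)}(1-u_{L+1}). \tag{6}$$

*Part 1.* Each summand of (6) is a product of nonnegative nonincreasing functions of separate counts. The factors $e^{-\lambda v_i}$ and $1-u_{L+1}$ are convex. The remaining factor decreases at rate $\lambda\omega'(u)e^{\lambda(\Omega-\omega(u))}$, where $1\le\omega'\le1/\alpha_0$. Hence adding an element to a larger set lowers each summand by at most $1/\alpha_0$ times as much as adding it to a smaller set. By (5), all $R_j$ equal $1$ on the empty set and $0$ on the set of all good elements.

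*Part 2.* For such a set, $R_{j+1}=1$, and so $R_j=e^{-\lambda(u_j+v_j)}$.

*Part 3.* For $u\le q$ we have $\frac{\Omega-q}{\Omega-u}=1-\frac{q-u}{\Omega-u}\le e^{-(q-u)/T}$. Using $\Omega-q=(1-a)T$ and (4),

$$e^{\lambda(\Omega-u)}-1\ge\lambda(\Omega-u)\ge(1-a)(1-\zeta)e^{(q-u)/T}.$$

Also $e^{-\lambda j\Omega}=\zeta^je^{\lambda js}$. Substituting in (6) and applying $e^t\ge1+t$ gives

$$R_1\ge(1-a)\zeta\sum_{j\le L}p_j\Big(1+\lambda js+\frac qT\Big)-(1-a)\zeta\sum_{j\le L}p_j\Big(\lambda V_j+\frac{u_j}T\Big).$$

As $L\to\infty$, the first term tends to $(1-a)\zeta\big(1+\frac{\lambda s}{1-\zeta}+\frac qT\big)$. By (4), this limit is at least $\zeta(1-a^2)$. So the first term is at least $1-a^2-\delta$ for large $L$.

Next, $\sum_jp_jV_j\le\sum_jp_jv_j/(1-\zeta)$. By (4), the subtracted term is therefore at most $(1-a)w/T=\gamma w$. Thus $f\le a^2+\gamma w+\delta$, and $a^2=a-\gamma\beta$.

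*Part 4.* Put $w_{L+1}=u_{L+1}$ and $w_j=(1-\zeta)(u_j+v_j)+\zeta w_{j+1}$, so that $w_1=w$. We show $R_j\ge\gamma(1-w_j)$ by backward induction. The base case holds since $\gamma\le1$.

We have $e^{-\lambda\Omega}\ge\zeta\ge1-a$ and $\Omega-\omega(u)\ge1-u$. With (4), this gives

$$e^{-\lambda\omega(u)}-e^{-\lambda\Omega}\ge\zeta\lambda(1-u)\ge\gamma(1-\zeta)(1-u).$$

So the bracket in (5) is at least $\gamma t$, where $t=1-(1-\zeta)u_j-\zeta w_{j+1}\le1$. If $t\le0$, the claim follows from $R_j\ge0$. Otherwise

$$R_j\ge\gamma t(1-\lambda v_j)\ge\gamma\big(t-(1-\zeta)v_j\big)=\gamma(1-w_j).\qquad∎$$

A *linear block* of size $K$ consists of $K$ good elements and has value $f=w$.

Our streams consist of a fixed number of blocks, each of size $k\pi(m)$ for some $m$, presented phase by phase. The gain is a fixed function of the block values, and the cost per element is constant within each block. In each phase, the positions of the good elements are uniformly random. In the block for $m$, each good element is marked independently with probability $1-m$. Nothing else is marked.

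The next proof adapts the simulation argument of [8].

**Lemma 4.** *Suppose that $q>1-m$ in every hard block. There is a constant $\phi>0$, with $1/\phi$ an integer, for which the following holds whenever $N\ge2k$ is a multiple of $1/\phi$. With probability $1-O(1/k)$, the output of an algorithm with memory $\phi N$ has $u_j\le q$ for all $j\le L$ in all hard blocks.*

*Proof.* Fix a phase with $\ell=\Theta(k)$ good elements. Put $\xi=(q-1+m)/2$, and take $\phi\le\xi/8$ for every block. Condition on the algorithm's coins, on everything before this phase, and on the set $P$ of marked positions in it.

By Chebyshev's inequality, $|P|\le(q-\xi)\ell$ except with probability $O(1/k)$. Given $P$, the other good elements form a uniform subset of the unmarked positions, of which there are at least $N/2$.

Simulate the algorithm through the phase, answering queries with $R_j=e^{-\lambda(u_j+v_j)}$. We may assume that it respects its memory bound whatever answers it receives. The simulation does not depend on which unmarked positions are good.

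Cut the phase into $1/\phi$ equal intervals. Every unmarked element of the phase that is available during an interval was either held at its start or arrives in it. These elements form a fixed set of size at most $2\phi N$. The number of good elements in this set is hypergeometric, with mean at most $4\phi\ell\le\xi\ell/2$ and variance at most $\ell$. It exceeds $\xi\ell$ with probability $O(1/k)$.

If none of these exceptions occurs, at most $q\ell$ good elements of the phase are available at any time. By Lemma 3(2) and induction on the queries, the simulation is then the true execution. Discarded elements do not return, so a union bound over the phases finishes the proof. ∎

**Theorem 1.** *Fix $\alpha$, a profile $\pi$, a positive $\sigma\ge1-\bar m$, and $\rho>\rho^*(\sigma)$. There are $\phi_0>0$ and an integer $k_0$ with the following property. For every positive multiple $k$ of $k_0$ and every $n\ge k_0k$, no randomized one-pass algorithm with memory $\phi_0n$ has bicriteria ratio $(\rho,\sigma)$ for predictions with profile $\pi$. This holds even if $b\equiv1$ and $z\le x^*$.*

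*Proof.* In both cases below, we take the largest admissible $N$ for which the blocks fit in the stream, and pad the stream with elements of zero gain. Then $N=\Omega(n)$. The solution $x^*$ consists of all good elements. By (3), at least one of the two cases applies.

*Case 1: $\rho>\alpha/(\alpha+\hat\mu)$.* Set $c=0$. Choose $r>1/\hat\mu$ with $\alpha r/(1+\alpha r)<\rho$. Since $B(r)>1$, some $\kappa\in(0,1)$ satisfies

$$\sum_m\pi(m)\beta_r(\kappa m)\ge1.$$

Put $a=r/(1+r)$. For each $m$ in the support of $\pi$, build a block of size $k\pi(m)$ as follows.

- If $\kappa m>1/(1+r)$, use a hard block with $\alpha_0=1$, $q=1-\kappa m$ and $s=(1+r)\kappa m-1$. Its parameters are $\beta=r\kappa m$ and $a=r/(1+r)$, and $q>1-m$.
- Otherwise use a linear block, and set $\beta=a$ and $\gamma=1$.

On the event of Lemma 4, the output satisfies, in every block,

$$f_m\le a+\gamma_m\big(w_m-\beta_r(\kappa m)\big)+\delta .$$

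Let $f$ be the convex combination of the $f_m$ with weights proportional to $\pi(m)/\gamma_m$. Feasibility means that $\sum_m\pi(m)w_m\le1$. Hence the output has $f\le a+\delta$, whereas $f(x^*)=1$ is the maximum of $f$.

Now define

$$g=f+(1/\alpha-1)(f-a)^+.$$

The function $f$ is submodular, and each marginal of $g$ lies between the corresponding marginal of $f$ and $1/\alpha$ times it. So $g$ is $\alpha$-weakly DR-submodular, and $x^*$ is optimal. The expected ratio is at most

$$\frac{a+\delta/\alpha}{a+(1-a)/\alpha}+O(1/k)\le\frac{\alpha r}{1+\alpha r}+\frac\delta\alpha+O(1/k).$$

This is less than $\rho$ for small $\delta$ and large $k$.

*Case 2: $\rho>\alpha\sigma/(\alpha\sigma+\bar m)$.* Use one hard block of size $K=k\pi(\bar m)$ with $\alpha_0=\alpha$. Take $q$ slightly above $1-\bar m$ and $\beta$ slightly above $\max\{q,\sigma\}$. Since $\sigma\ge1-\bar m$, we can do this so that $a=\alpha\beta/(\alpha\beta+1-q)<\rho$.

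Let $g=f$, and give each element cost $\gamma/K$. By Lemma 3(4), $x^*$ is optimal, with $g(x^*)=1$ and $c(x^*)=\gamma$. By Lemmas 3(3) and 4,

$$\mathbb E[g(x)-c(x)]\le a-\beta\gamma+\delta+O(1/k)<\rho-\sigma\gamma$$

for small $\delta$ and large $k$.

In either case, some fixed placement of the good elements violates the ratio. ∎

For adversarial errors, no hard block contains a marked element. The theorem then remains true if the marked elements are supplied before the stream.

### 3.2. Streaming algorithm for $\alpha G-C$

As in [9, 13, 15], we compare marginal gain minus scaled cost with a threshold. Our threshold changes with the gain collected so far, and we try all threshold tables in parallel. Branching on thresholds appears in [8], with a number of branches exponential in $k$. Here the number of tables does not depend on $k$.

Let $0<\varepsilon<1$, $\eta=1/\lceil23/(\alpha\varepsilon)\rceil$ and $D=\eta^{-5}$, and assume $k\ge\eta^{-3}$. A *run* is specified by a scale $U>0$, a number $a\in\{\eta,2\eta,\dots,1-\eta\}$, and a table

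$$\tau:\{0,\dots,D\}\to\{\eta,2\eta,\dots,2\eta^{-3}\}.$$

Put $G=\min\{g,U\}$ and $h=(1-a)G-c$. The *stage* of $x$ is $\operatorname{st}(x)=\lfloor DG(x)/U\rfloor$, and its threshold is $\theta(x)=\tau(\operatorname{st}(x))\,U/k$.

**Algorithm 1: Run$(U,a,\tau)$.** Start with $x=0$. When $e$ arrives, repeat the following while $h(\chi_e\mid x)\ge\theta(x)$.

1. Call $l$ *valid* if $\operatorname{st}(x+l\chi_e)=\operatorname{st}(x)$ and $h(l\chi_e\mid x)\ge l\theta(x)$. By binary search, find a valid $l$ such that $l+1$ is not valid.
2. Set $x\leftarrow x+l\chi_e$.
3. If $h(\chi_e\mid x)\ge\theta(x)$, set $x\leftarrow x+\chi_e$.

When the loop ends, we say that the run *passes* $e$.

As in [10], the search needs no monotonicity. The value $0$ is valid, the value $k/\eta+1$ is not, and bisection keeps one endpoint of each kind. If step 3 adds a unit, the stage increases, since otherwise $l+1$ would be valid. If it does not, the loop ends.

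**Algorithm 2: Main algorithm.**

1. Keep every marked element.
2. For each $a$, let $M_a$ be the largest $g(\chi_e)$ among the arrived elements with $(1-a)g(\chi_e)\ge c(\chi_e)$, or $0$ if there is none. Keep an element that attains it.
3. After updating $M_a$, give the arriving element to the runs for all tables and all powers of two $U\in[M_a,kM_a/\eta]$. Start runs when their scale enters this interval, and delete them when it leaves.
4. At the end, return the best feasible vector supported on the held elements.

While $U>kM_a/\eta$, a run would accept nothing. Starting it late, as in [2], therefore changes nothing.

Every accepted batch raises $h$ by at least its threshold per unit. Since $h\le U$, a run holds at most $k/\eta$ units. If a run entered its current stage at $x$ and is now at $x+y$ in the same stage, then

$$U/D\ge G(y\mid x)\ge h(y\mid x)+c(y)\ge\eta U\,y(E)/k+c(y).$$

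Consequently,

$$y(E)\le\eta^4k,\qquad c(y)\le\eta^5U. \tag{7}$$

Including the unit that ends it, a stage adds at most $\eta^4k+1\le2\eta^3k$ units.

The next lemma shows that the runs can pay for any prescribed weighting of the stream. Its proof chooses a table by a quadratic potential, as in the drift method for queues [11].

**Lemma 5.** *Fix $U$, $a$ and weights $w:E\to\mathbb R_+$ with $w(E)\le k$. There is a vector $X$, supported on elements accepted by the runs with these $U$ and $a$, such that*

$$X(E)\le w(E)+3\eta k,\qquad h(X)\ge\sum_ew(e)t(e)-7\eta U,$$

*where $t(e)=\big(\min_{u\le X}h(\chi_e\mid u)\big)^+$.*

*Proof.* If $w=0$, take $X=0$. Otherwise put $W=w(E)/k$, $J=\eta^{-3}$, $\Lambda=\eta^{-2}$ and $W_j=jW/J$. Divide the weight, in stream order, into $J$ equal portions, splitting an element's weight where necessary. Let $E_j$ be the set of elements that contribute to portion $j$, and let $e^{(j)}$ be the last of them. Define the price

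$$P_j(\nu)=\Lambda(\nu-W_j)^+ .$$

*Construction.* We maintain an index $j$ and a partial run that has just entered a stage and has not passed $e^{(j)}$. Initially $j=1$ and $x=0$. With $\nu=x(E)/k$, try as the table entry of this stage the least multiple of $\eta$ greater than $P_j(\nu)$. This entry is allowed because $\nu\le1/\eta$. There are two outcomes.

- (a) The run leaves the stage before passing $e^{(j)}$. Fix the entry and continue from the moment it leaves.
- (b) The run passes $e^{(j)}$ within the stage, at a vector $x+y_j$. Record $y_j$ and $x_j=x$. Return to the start of the stage and increase $j$.

Stop once $y_J$ is recorded. Outcome (a) occurs at most $D$ times, so the construction ends. Each trial is an initial part of an actual run, and runs never remove elements. Thus

$$X=x_J+y_1+\dots+y_J$$

has the required support. Write $\nu_j=x_j(E)/k$ and $\nu_0=0$.

*Size.* Put $\Delta=2\eta^3$. A step of type (a) from $\nu$ to $\nu'$ has $\nu'-\nu\le\Delta$. It raises $h/U$ by at least

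$$P_j(\nu)(\nu'-\nu)\ge\int_\nu^{\nu'}P_j(v-\Delta)\,dv. \tag{8}$$

Since $W_j\le W$, summing (8) gives

$$1\ge h(x_J)/U\ge\tfrac\Lambda2\big((\nu_J-\Delta-W)^+\big)^2.$$

Hence $\nu_J\le W+2\eta\le2$. By (7), the vectors $y_j$ have total size at most $\eta k$ and total cost at most $\eta U$. This proves the size bound, and it shows that $h(X)\ge h(x_J)-\eta U$.

*Value.* Let $\Psi(v)=\frac\Lambda2(v^+)^2$. Using $P_j(v-\Delta)\ge P_j(v)-2\eta$ in (8), we obtain

$$\frac{h(x_J)}U\ge\sum_{j=1}^J\big[\Psi(\nu_j-W_j)-\Psi(\nu_{j-1}-W_j)\big]-4\eta .$$

Regroup the sum, using $\Psi(\nu_0-W_1)=0$ and $\Psi\ge0$. As $\Lambda/J=\eta$, this gives

$$\frac{h(x_J)}U\ge\sum_{j=1}^J\big[\Psi(\nu_j-W_j)-\Psi(\nu_j-W_{j+1})\big]-4\eta\ge\frac WJ\sum_{j=1}^JP_j(\nu_j)-5\eta. \tag{9}$$

When the index becomes $j$, no element of $E_j$ has been passed. Each such element is then passed in a step of type (a) with index $j$, or in the trial that defines $y_j$. This happens at a vector that is at most $x_j+y_j\le X$, under a table entry that is at most $P_j(\nu_j)+\eta$. Therefore $t(e)\le(P_j(\nu_j)+\eta)U/k$ for $e\in E_j$, and

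$$\sum_ew(e)t(e)\le U\Big(\frac WJ\sum_jP_j(\nu_j)+\eta\Big).$$

Combining this with (9) and $h(X)\ge h(x_J)-\eta U$ proves the lemma. ∎

**Theorem 2.** *Let $k\ge\eta^{-3}$. For every profile $\pi$ and every $0<r\le1/\hat\mu$, the output of Algorithm 2 satisfies*

$$\mathbb E[g(x)-c(x)]\ge\Big(\frac{\alpha r}{1+\alpha r}-\varepsilon\Big)g(x^*)-\sum_i\beta_r(m_i)\,c(\chi_{o_i}).$$

*In particular, it has bicriteria ratio $(\rho^*(\sigma)-\varepsilon,\sigma)$ simultaneously for all positive $\sigma\ge1-\bar m$.*

*Proof.* Put $V=g(x^*)$ and $c_i=c(\chi_{o_i})$. Round $\alpha r/(1+\alpha r)$ down to a multiple $a$ of $\eta$. The output has nonnegative value, so we may assume that $a,V>0$. Decrease $r$ until $a=\alpha r/(1+\alpha r)$. This does not increase any $\beta_r(m_i)$.

Let $U\in[V,2V)$ be a power of two. If the final $M_a$ exceeds $U$, the element attaining it has value at least $aM_a\ge aV$, and we are done. Otherwise no run of scale $U$ was deleted. Define

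$$q_i=1-\max\{m_i,1/(1+r)\},\qquad\beta_i=\beta_r(m_i)=r(1-q_i),\qquad s_i=\beta_i-q_i .$$

Then $s_i\ge0$, because $q_i\le r/(1+r)\le\beta_i$. Also $\sum_i\beta_i\le kB(r)\le k$.

Apply Lemma 5 with $w(e)=\sum_{i:o_i=e}s_i$. The runs ignore the prediction, so the resulting $X$ does not depend on it. Since $q_i\le1-m_i$, we can thin the reported units to a set $I'$ that contains each $i$ independently with probability $q_i$. The vector $Z=X+x^*_{I'}$ is supported on held elements.

Take $d_i$ from Lemma 1. Then $t(o_i)\ge(1-a)d_i-c_i$ and $G(x^*)=V$. Lemmas 1 and 5 give

$$\mathbb E\,h(Z)\ge\sum_i(s_i+q_i)\big((1-a)d_i-c_i\big)-7\eta U,$$

$$\mathbb E\,G(Z)\ge V-\frac1\alpha\sum_i(1-q_i)d_i .$$

Add $a$ times the second inequality to the first. The terms in $d_i$ cancel, because $a/\alpha=r(1-a)$. Hence

$$\mathbb E[G(Z)-c(Z)]\ge aV-\sum_i\beta_ic_i-7\eta U .$$

It remains to restore feasibility. We have $Z(E)\le k+3\eta k+|I'|-\sum_iq_i$, and $|I'|$ has variance at most $k$. So

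$$\mathbb E(Z(E)-k)^+\le3\eta k+\sqrt k\le4\eta k.$$

By Lemma 2, trimming $Z$ loses at most $4\eta U/\alpha$ in expectation, and it does not raise the cost. Including the rounding of $a$, the total loss is at most $(1+14+8/\alpha)\eta V\le\varepsilon V$. The output is at least as good as the trimmed vector.

For the last claim, take $r=\min\{1/\hat\mu,\sigma/\bar m\}$. Then $\alpha r/(1+\alpha r)=\rho^*(\sigma)$, and

$$\beta_r(m_i)\le\max\{\sigma,\ \sigma/(\sigma+\bar m)\}=\sigma.\qquad∎$$

We now count memory and queries. There are $C=\exp(O(\eta^{-5}\log(1/\eta)))$ choices of $a$ and $\tau$, and $O(\log k)$ live scales. The memory is therefore $O(Ck\log k/\eta)=O_{\alpha,\varepsilon}(k\log k)$. Each run makes at most $D+1$ binary searches per element, so the pass uses $O_{\alpha,\varepsilon}(\log^2k)$ queries per element.

The final search is not polynomial. This is unavoidable for ratios above $1-1/e$, because marking every element gives the offline problem [12].

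### 3.3. Streaming algorithm for $\alpha G$ with adversarial errors

Without costs, constant thresholds already attain the square-root bound, for every $k$.

**Algorithm 3.** Keep the marked elements and an element of largest singleton gain $M$ so far. For each power $\tau$ of $1+\varepsilon$ in $[M,kM]$, maintain a vector $X_\tau$, starting and deleting vectors as in Algorithm 2. Add units of the arriving element to $X_\tau$ while their marginal gain is at least $\tau/k$ and $X_\tau(E)<k$. Return the best feasible vector supported on the held elements.

**Theorem 3.** *Let $c=0$, and suppose that $z$ misses at most $\mu k$ units of $x^*$, where $\mu k\in\{1,\dots,k\}$. Algorithm 3 has memory $O(k\log(2k)/\varepsilon)$ and returns $x$ with*

$$g(x)\ge(1-\varepsilon)\frac{\alpha}{\alpha+\sqrt\mu}\,g(x^*).$$

*Proof.* The memory bound follows by counting thresholds. Assume $g(x^*)>0$, and put $w=\sqrt\mu$. For a power $\tau$ of $1+\varepsilon$, define

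$$v=\frac{2w\tau}{1+w}\le\tau,\qquad V=v\Big(1+\frac w\alpha\Big).$$

Choose $\tau$ so that $(1-\varepsilon)g(x^*)\le V\le g(x^*)$. It suffices to find a feasible vector of gain $v$ on the held elements.

If the final $M$ exceeds $\tau$, a singleton suffices. Otherwise let $X=X_\tau$, which is $0$ if it was never started. Write $X(E)=\nu k$, so that $g(X)\ge\nu\tau$. If $\nu=1$ we are done. If $\nu<1$, then every $d_i$ in Lemma 1 is at most $\tau/k$.

Pad $x^*$ to $k$ units with reported units of zero gain, and fix a set $I$ of exactly $(1-\mu)k$ reported units. Then $\sum_{i\notin I}d_i\le\mu\tau$.

If $\nu\le\mu$, the vector $X+x^*_I$ fits the budget. Its gain is at least $V-\mu\tau/\alpha$, which is at least $v$ because $w\tau\le v$.

If $\mu<\nu<1$, add to $X$ a uniform subset of $I$ of size $(1-\nu)k$. Let $F$ be the expected gain, and put $q=(1-\nu)/(1-\mu)$ and $S=\sum_{i\in I}d_i$. Lemma 1 gives

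$$F\ge\nu\tau+qS,\qquad\alpha(V-F)\le(1-q)S+\mu\tau.$$

Eliminating $S$ yields

$$\alpha(1-\nu)(V-F)-(\nu-\mu)F+\tau(\nu^2-\mu)\le0.$$

The left side is strictly decreasing in $F$, and at $F=v$ it equals $\tau(\nu-w)^2\ge0$. Hence $F\ge v$. ∎

## 4. Conclusions

We determined the optimal one-pass bicriteria ratio for problem (1) with a partial prediction of the optimum. The result holds in the element-store model, for large $k$, and for every positive cost coefficient $\sigma\ge1-\bar m$. The prediction enters the ratio through the effective error $\hat\mu$ and the largest miss probability $\bar m$. The coefficient $\alpha/(\alpha+\mu)$ of [15] is optimal for uniform independent errors, while adversarial errors replace $\mu$ by $\sqrt\mu$.

Three questions remain open: whether memory polynomial in $1/\varepsilon$ suffices in the presence of costs, what ratio is possible in polynomial time, and what changes when a prediction with random errors is available before the stream.
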